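\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{The Ranking Power of Dominance Criteria\\ Under Loss Aversion and Diminishing Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kobus, Kurek and Parker (2025) compare joint distributions of incomes and income changes by unanimity over a class of value functions. We ask how many pairs such criteria can rank. Two societies of $n$ people are drawn independently from one density on a rectangle, bounded above and away from zero, and $n$ is large. Under their main criterion, which combines loss aversion and inequality aversion, one society dominates the other with probability at most $\exp(-c\log^2 n)$. The bound persists if loss aversion is made arbitrarily strong and the alternating conditions on derivatives are continued to any order. In contrast, monotonicity and S-shapedness alone give a probability of at least $n^{-C}$, with no condition on cross derivatives. The inequalities they state for their S-shaped, association-averse class are not necessary for dominance, and they miss almost every dominant pair. We replace them by necessary and sufficient ones. For the uniform density and that class as they define it, the new inequalities hold with probability $n^{-1/4+o(1)}$, which no valid criterion for the class can exceed.
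\end{abstract}

\noindent\textbf{JEL class:} D63, D04, C14

\section{Introduction}

A dominance criterion declares one policy better than another when all planners in some class agree. Every assumption that narrows the class makes the verdict more contestable, and it is accepted in the hope that more policies can then be ranked. It is therefore useful to know which assumptions deliver on that hope.

\citet{KKP}, henceforth KKP, study planners whose value function $v(x,z)$ depends on a person's income change $x$ and final income $z$. Their work joins the loss aversion criterion of \citet{Firpo} to the bivariate criteria of \citet{AB}. They draw on two properties from prospect theory \citep{KT}. One is loss aversion. The other is diminishing sensitivity, or S-shapedness, under which $v$ is convex in losses and concave in gains. Their main relation, LIASD, combines loss aversion with concavity in income and four sign conditions on cross derivatives. A second relation, IASD, uses S-shapedness in place of loss aversion. KKP attach the same inequality on the joint distribution to both, which suggests that the choice between the two properties matters only for the marginal distribution of changes.

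We show that the choice determines how often joint distributions can be ranked at all. Draw two societies of $n$ people independently from one density on a rectangle, bounded above and away from zero. Call the probability that the first dominates the second the \emph{ranking power} of the relation. For the uniform density this is the normalized volume of the relation among all pairs of $n$-person societies.

Our first result limits what can be gained by strengthening LIASD. Its ranking power is at most $\exp(-c\log^2 n)$ for large $n$. The same bound holds if gains receive no weight and the alternating signs of the derivatives are imposed up to any fixed order (Theorem~\ref{thm:barrier}). It also holds for the joint inequality that KKP attach to both relations.

Our second result is that S-shapedness escapes this bound. Unanimity over \emph{all} non-decreasing S-shaped value functions has ranking power at least $n^{-C}$ (Theorem~\ref{thm:S}). One can thus discard every assumption behind IASD except these two and still rank more pairs than KKP's inequalities do, by a factor larger than any power of $n$. In particular, the necessity claim in their characterization of IASD is incorrect.

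We then find how far that characterization can be improved. Theorem~\ref{thm:exact} gives explicit inequalities equivalent to IASD as KKP define it. For the uniform density their ranking power is $n^{-1/4+o(1)}$, and adding loss aversion leaves the exponent unchanged (Theorem~\ref{thm:quarter}). A contrast remains when the societies come from different densities, each bounded above and away from zero. The probability of LIASD in the sample tends to zero however good the first policy is. The probability of IASD stays away from zero if the population inequalities hold with a proportional margin (Theorem~\ref{thm:different}).

The closest work we know concerns random permutations. \citet{HP} asked how often two of them are comparable in the Bruhat order, which is bivariate first-order dominance with fixed marginals. \citet{CM} proved that the answer is $\exp(-\Theta(\log^2 n))$. From them, and from the Gaussian estimates of \citet{LS} on which they build, we take the idea that about $\log^2 n$ dyadic rectangles act as nearly independent obstacles. A bound for first-order dominance does not carry over to the weaker relations considered here. We treat all of these at once by using concentration of measure in place of Gaussian approximation. Theorems~\ref{thm:S} and~\ref{thm:quarter} run in the opposite direction, since they exhibit bivariate relations for which the $\log^2 n$ law fails. Univariate dominance for S-shaped functions was characterized by \citet{LW} and combined with loss aversion by \citet{BH}. The exponent $1/4$ comes from the theorem of \citet{Sinai} on integrated random walks, in the form proved by \citet{AD}.

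Section~\ref{sec:L} introduces ranking power and treats loss aversion. Section~\ref{sec:S} treats S-shapedness alone, and Section~\ref{sec:I} treats IASD. Section~\ref{sec:different} considers samples from different policies, and Section~\ref{sec:conclusions} concludes. Proofs are in the appendix.

\section{Loss and Inequality Aversion Sensitive Dominance}\label{sec:L}

As in KKP, outcomes lie in a bounded rectangle. After rescaling each axis it is $\Omega=[-1,a]\times[0,1]$ with $a>0$. For $(x,z)\in\Omega$, write $x_+=\max\{x,0\}$ for the gain and $y=(-x)_+$ for the loss. Capital letters denote the corresponding random variables. A value function is a continuous $v:\Omega\to\mathbb{R}$. For a class $\cV$ of value functions, $F_A\succsim_{\cV}F_B$ means that $\E_A v\geq \E_B v$ for every $v\in\cV$.

\begin{definition}[Properties of value functions]
We use the following labels.
\begin{itemize}
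\item[(N)] Normalized: $v(x,z)\leq 0$ for $x<0$ and $v(x,z)\geq 0$ for $x>0$.
\item[(M)] Monotone: $v$ is non-decreasing in each argument.
\item[(L)] Loss averse: $v_x(-x,z)\geq v_x(x,z)$ for $0<x\leq\min\{1,a\}$.
\item[(S)] S-shaped: $v(\cdot,z)$ is convex on $[-1,0]$ and concave on $[0,a]$.
\item[(C)] Concave in income, with signed cross derivatives: $\partial_x^i\partial_z^j v$ is continuous for $i,j\leq 2$, and
\[
v_{zz}\leq 0,\qquad v_{xz}\leq 0,\qquad v_{xxz}\geq 0,\qquad v_{xzz}\geq 0,\qquad v_{xxzz}\leq 0.
\]
\end{itemize}
The class $\cL$ is defined by (N), (M), (L), (C), and the class $\cI$ by (N), (M), (S), (C).
\end{definition}

\noindent These are the classes in KKP's Definitions 4.1 and 3.1, so $\succsim_{\cL}$ is LIASD and $\succsim_{\cI}$ is IASD. Put $H(x,z)=\E[(x-X)_+(z-Z)_+]$, the double integral of the distribution function. The criteria in KKP's Theorems 4.1 and 3.1 both include
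\begin{equation}\label{eq:H}
H_A(x,z)\leq H_B(x,z)\qquad\text{for all }(x,z)\in\Omega,
\end{equation}
and the first-order criterion in their Theorem 2.1 implies it. We do not study their three association-loving variants.

\begin{definition}[Ranking power]
A density on $\Omega$ is regular if it takes values in $[1/\Lambda,\Lambda]$ for some finite $\Lambda$. Let $\hat F_A$ and $\hat F_B$ be the empirical distributions of independent i.i.d.\ samples of size $n$ from one regular density $f$. The ranking power of $\cV$ is
\[
p_n(\cV)=\Prob\{\hat F_A\succsim_{\cV}\hat F_B\}.
\]
We write $p_n(H)$ for the probability that $\hat F_A$ and $\hat F_B$ satisfy \eqref{eq:H}.
\end{definition}

\noindent Shrinking $\cV$ can only raise $p_n(\cV)$. Any sufficient condition for $\succsim_{\cV}$ holds with probability at most $p_n(\cV)$.

There are two natural ways to shrink $\cL$. One is to require that losses weigh several times as much as gains. The other is to continue the pattern of signs in (C):
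\begin{equation}\label{eq:alt}
(-1)^{i+j+1}\partial_x^i\partial_z^j v\geq 0,\qquad (i,j)\neq(0,0).
\end{equation}

\begin{definition}[Strengthened loss and inequality aversion]
For an integer $k\geq 2$, the class $\cL_k$ consists of the members of $\cL$ that vanish for $x\geq 0$ and satisfy \eqref{eq:alt} for $i,j\leq k$. The class $\cL_\infty$ consists of all smooth functions, normalized or not, that satisfy \eqref{eq:alt} for all $i,j$.
\end{definition}

\noindent A member of $\cL_k$ satisfies $v_x(-x,z)\geq\lambda v_x(x,z)$ for $x>0$ and every coefficient of loss aversion $\lambda$.

\begin{theorem}\label{thm:barrier}
Suppose that $f$ is regular. There is $c>0$, depending only on $a$ and $\Lambda$, such that for every $k\in\{2,3,\ldots,\infty\}$ and all sufficiently large $n$,
\[
\max\{p_n(H),\,p_n(\cL),\,p_n(\cL_k)\}\leq\exp(-c\log^2 n).
\]
\end{theorem}

\noindent Each of these classes contains planners who attend almost exclusively to people with both a very large loss and a very low income. The two thresholds can be varied separately, over about $\log n$ scales each. Planners at different scales look at nearly disjoint groups, and any one of them can block a ranking. Neither stronger loss aversion nor further conditions of the form \eqref{eq:alt} removes them.

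\section{S-Shaped Dominance}\label{sec:S}

A planner with diminishing sensitivity cannot attend only to the largest losses, because half of a loss hurts at least half as much as the whole. We isolate this property by dropping (N) and (C).

\begin{definition}[S-shaped value function]
The class $\cS$ consists of all value functions that satisfy (M) and (S).
\end{definition}

\noindent For finite societies, $\succsim_{\cS}$ can be checked by a linear program. Its variables are the values of $v$ on the grid generated by the data, the sides of $\Omega$ and the line $x=0$. This suffices because bilinear interpolation preserves (M) and (S).

\begin{theorem}\label{thm:S}
Suppose that $f$ is regular. There is $C<\infty$, depending only on $a$ and $\Lambda$, such that for all sufficiently large $n$,
\[
n^{-C}\leq p_n(\cS)\leq\frac{1}{n+1}.
\]
\end{theorem}

\noindent The proof divides incomes into about $\log n$ brackets. A surplus of losers in society $B$ just below a bracket, together with a surplus of winners in society $A$ just above it, outweighs the random differences inside the bracket for all S-shaped planners at once. The surplus needed is a bounded number of standard deviations, so each bracket costs only a constant factor in probability.

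Since $\cI\subset\cS$, dividing the bound of Theorem~\ref{thm:barrier} by that of Theorem~\ref{thm:S} gives the following.

\begin{corollary}\label{cor:miss}
Suppose that $f$ is regular, and let $\cV$ be $\cS$ or $\cI$. Given $\hat F_A\succsim_{\cV}\hat F_B$, the conditional probability that \eqref{eq:H} holds is at most $\exp(-c\log^2 n)$, for some $c>0$ and all sufficiently large $n$.
\end{corollary}

\noindent Two people are enough to see that \eqref{eq:H} is not necessary for IASD. Let all final incomes equal $1/2$. Let the changes be $-0.9$ and $0$ under $A$, and $-0.5$ for both people under $B$. For $v\in\cS$,
\[
v(-0.9,\tfrac12)+v(0,\tfrac12)\geq 2v(-0.45,\tfrac12)\geq 2v(-0.5,\tfrac12),
\]
yet $H_A(-0.7,\frac34)>0=H_B(-0.7,\frac34)$. To obtain densities with full support, spread the points of $A$ slightly upward in both coordinates, spread those of $B$ slightly downward, and mix each distribution equally with the uniform one. Hence the necessity half of KKP's Theorem 3.1 fails, and a rejection of its inequalities does not by itself refute IASD. Corollary~\ref{cor:miss} says that the failure is typical of dominant pairs.

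\section{Inequality Aversion Sensitive Dominance}\label{sec:I}

We now give the inequalities that characterize IASD. Put $\psi_t(z)=(1-z/t)_+$ for $0<t\leq 1$, and $\psi_0=0$. For $s,t\in[0,1]$, define
\[
u_{s,t}(y,z)=\min\{y,s\}+(y-s)_+\,\psi_t(z).
\]
This measure of harm counts a loss in full up to the amount $s$. It weights the remainder by the loser's relative shortfall from the poverty line $t$.

\begin{theorem}\label{thm:exact}
For any distributions $F_A$ and $F_B$ on $\Omega$, the two statements below are equivalent.
\begin{enumerate}
\item $F_A\succsim_{\cI}F_B$.
\item For all $r\in(0,a]$ and $s,t\in[0,1]$,
\begin{align}
\E_A\min\{X_+,r\}&\geq\E_B\min\{X_+,r\},\label{eq:gain}\\
\E_A\,u_{s,t}(Y,Z)&\leq\E_B\,u_{s,t}(Y,Z).\label{eq:loss}
\end{align}
\end{enumerate}
Moreover, \eqref{eq:loss} is necessary for $F_A\succsim_{\cI\cap\cL}F_B$.
\end{theorem}

\noindent Condition \eqref{eq:gain} and the case $t=0$ of \eqref{eq:loss} form the univariate criterion of \citet{LW}. Like \eqref{eq:H}, condition \eqref{eq:loss} has two parameters and is linear in the distributions. Its ranking power is of a different order.

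\begin{theorem}\label{thm:quarter}
Suppose that $f$ is uniform on $\Omega$. Then
\[
p_n(\cI)=n^{-1/4+o(1)}\qquad\text{and}\qquad p_n(\cI\cap\cL)=n^{-1/4+o(1)}.
\]
\end{theorem}

\noindent For the uniform density, KKP's criterion for IASD can thus be improved from at most $\exp(-c\log^2n)$ to $n^{-1/4+o(1)}$, and no further. The second equality says that adding the single assumption (S) to their main class $\cL$ achieves the same improvement.

The normalization (N) matters in this section. Together with (M) and $v_{xz}\leq0$, it forces $v$ to be independent of income for $x\geq 0$, so one may prefer to drop it. Doing so enlarges $\cL$, and the bound of Theorem~\ref{thm:barrier} still applies. The enlarged version of $\cI$ lies between $\cI$ and $\cS$, so for the uniform density its ranking power lies between $n^{-C}$ and $n^{-1/4+o(1)}$. The separation between loss aversion and S-shapedness holds on either reading.

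\section{Samples from different policies}\label{sec:different}

KKP's tests take dominance as the null hypothesis, and our results make no claim about their size under the inequalities tested. Procedures that aim to establish dominance, such as the univariate one of \citet{DD}, begin by requiring it in the sample. For that purpose it matters whether a better policy produces a dominant sample.

\begin{theorem}\label{thm:different}
Let $\hat F_A$ and $\hat F_B$ come from independent i.i.d.\ samples of size $n$ with fixed regular densities $f_A$ and $f_B$.
\begin{enumerate}
\item The probability that $\hat F_A\succsim_{\cL_k}\hat F_B$ tends to zero for each finite $k$. So do the probabilities of $\hat F_A\succsim_{\cL}\hat F_B$ and of \eqref{eq:H} in the sample.
\item Suppose that for some $\theta>0$ and all $r,s,t$,
\[
\E_A\min\{X_+,r\}\geq(1+\theta)\,\E_B\min\{X_+,r\},\qquad(1+\theta)\,\E_Au_{s,t}\leq\E_Bu_{s,t}.
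\]
Then $\liminf_n\Prob\{\hat F_A\succsim_{\cI}\hat F_B\}>0$.
\end{enumerate}
\end{theorem}

\noindent For example, let $a=1$ and $f_B=1/2$, and let $f_A$ equal $1/4$ on losses and $3/4$ on gains. Policy $A$ halves the share of losers at every income, and every monotone planner weakly prefers it. Large samples nevertheless almost never display LIASD. They display IASD with probability bounded away from zero, because part 2 applies with $\theta=1/2$.

\section{Conclusions}\label{sec:conclusions}

Loss aversion and diminishing sensitivity have very different effects on bivariate dominance. For regular densities, loss aversion leaves ranking power below every power of $1/n$, even with alternating derivative signs of every order. Diminishing sensitivity and monotonicity are enough to make it polynomial.

Our bounds are asymptotic, and we have not optimized their constants. We have not proved a matching lower bound in Theorem~\ref{thm:barrier}, and the exponent in Theorem~\ref{thm:S} remains undetermined. Densities that vanish near the corner of largest losses and lowest incomes would need a separate analysis.

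\appendix
\section*{Appendix}
\subsection*{Results used in the proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $a$ and $\Lambda$. In (R1)--(R4) they are absolute.

\begin{itemize}
\item[(R1)] \emph{Talagrand's inequality} \citep[Theorem 2.1.13]{Tao}. If $\Psi:\mathbb{R}^N\to\mathbb{R}$ is convex and $L$-Lipschitz and $\sigma$ is uniform on $\{-1,1\}^N$, then $\Prob\{|\Psi(\sigma)-\E\Psi(\sigma)|\geq t\}\leq Ce^{-ct^2/L^2}$.

\item[(R2)] \citep{Bron}. The concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ can be covered by $\exp(C\varepsilon^{-1/2})$ balls of radius $\varepsilon$ in the supremum norm.

\item[(R3)] \citep[Theorem 2.14.2]{VW}. A bracket is the set of functions lying between two given functions, and its width is the distance between those two. Suppose that for each $\varepsilon$ a class of $[0,1]$-valued functions is covered by $N(\varepsilon)$ brackets of $L_2(Q)$-width at most $\varepsilon$. If $P_1,\ldots,P_m$ are i.i.d.\ with law $Q$, then
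\[
\E\sup_v\Big|\sum_{i\leq m}\big(v(P_i)-\E_Qv\big)\Big|\leq C\sqrt m\int_0^1\sqrt{1+\log N(\varepsilon)}\,d\varepsilon .
\]

\item[(R4)] \citep{KW}. Take $m$ i.i.d.\ points in the plane. The probability that the count in some axis-parallel rectangle differs from its mean by more than $t$ is at most $Ce^{-ct^2/m}$. By conditioning on the total and using the Poisson tail bound, the same holds for a Poisson process with expected total $m$ when $t\leq m$.

\item[(R5)] \citep{AD}. If $T$ is a non-degenerate centered L\'evy process with $\E e^{\lambda|T(1)|}<\infty$ for some $\lambda>0$, then as $\tau\to\infty$,
\[
\Prob\Big\{\int_0^tT(r)\,dr\geq-1\text{ for all }t\leq\tau\Big\}=\tau^{-1/4+o(1)}.
\]
\end{itemize}

\subsection*{Proofs}

The first lemma shows that S-shapedness controls sampling error without help from cross derivatives.

\begin{lemma}\label{lem:noise}
Let $Q$ have a density at most $\Lambda$ on $\Omega$, and let $P_1,\ldots,P_m$ be i.i.d.\ with law $Q$. Then
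\[
\E\sup_{v\in\cS,\;0\leq v\leq1}\Big|\sum_{i\leq m}\big(v(P_i)-\E_Qv\big)\Big|\leq C\sqrt m .
\]
\end{lemma}

\begin{proof}
By (R3), it suffices to show that $\log N(\varepsilon)\leq C\varepsilon^{-11/6}\log(2/\varepsilon)$ for Lebesgue measure. Gains and losses can be bracketed separately, and the map $v\mapsto1-v(-x,1-z)$ turns the second problem into the first. So consider functions $w:[0,1]^2\to[0,1]$ that are non-decreasing in both arguments and concave in $x$.

Each section $w(\cdot,z)$ has slope at most $1/x$ at $x$. On a dyadic interval $[2^{-i-1},2^{-i}]$ rescaled to unit length, it is therefore $1$-Lipschitz. Apply (R2) on the dyadic intervals that meet $[\varepsilon^2,1]$, and use the bounds $0$ and $1$ on the rest. This covers all possible sections by $\exp(C\varepsilon^{-1/2}\log(2/\varepsilon))$ brackets of $L_2$-width at most $3\varepsilon$.

Fix an integer $M\geq2$ and let $V(z)=\int_0^1w(x,z)\,dx$. On the grid of multiples of $M^{-3}$ in $[0,1]$, call a step exceptional if $\lfloor MV\rfloor$ changes across it. There are at most $M$ exceptional steps. Mark their endpoints and all multiples of $1/M$. This gives at most $3M+1$ marks $z_0<z_1<\cdots$, with gaps at most $1/M$. Put $d_l=w(\cdot,z_{l+1})-w(\cdot,z_l)$, so that $d_l\geq0$ and $\sum_ld_l\leq1$.

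If $[z_l,z_{l+1}]$ is not an exceptional step, it contains none, and so $\int d_l\leq1/M$. The function $d_l$ is $(2/x)$-Lipschitz on $[x/2,x]$ and is at most $1$. Hence $\int d_l\geq x\,d_l(x)^2/4$, which gives $d_l(x)\leq2/\sqrt{Mx}$. The exceptional steps have total length at most $M^{-2}$. It follows that
\[
\sum_l(z_{l+1}-z_l)\int_0^1d_l(x)^2\,dx\leq\frac1{M^2}+\frac1M\int_0^1\frac{2\,dx}{\sqrt{Mx}}\leq5M^{-3/2}.
\]

Set $\varepsilon=M^{-3/4}$. For $z$ between $z_l$ and $z_{l+1}$, bound $w$ below by the lower end of the bracket of $w(\cdot,z_l)$, and above by the upper end of the bracket of $w(\cdot,z_{l+1})$. The resulting bracket has width at most $(\sqrt5+6)\varepsilon$. It is determined by the marks and by one bracket for each mark. The logarithm of the number of choices is at most
\[
CM\log M+CM\varepsilon^{-1/2}\log(2/\varepsilon)\leq C\varepsilon^{-11/6}\log(2/\varepsilon).\qedhere
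\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Since $\cL_2\subset\cL$, it suffices to treat $\cL_k$ and \eqref{eq:H}. Write $\xi=x+1$, and let
\begin{equation}\label{eq:phi}
\phi(u)=\Big(1-\frac{u}{K}\Big)_+^{K},
\end{equation}
with $K=k+1$ for $\cL_k$ and $K=1$ for \eqref{eq:H}. For $k=\infty$, let $\phi(u)=e^{-u}$ and $K=1$ instead. In every case $(1-u)_+\leq\phi(u)\leq e^{-u}$ for $u\geq 0$.

For integer pairs $\kappa=(i,j)$ with $\log_2K\leq i,j\leq\frac16\log_2n$, put $g_\kappa=\phi(2^i\xi)\phi(2^jz)$. The number $M$ of such pairs is asymptotic to $(\log_2n)^2/36$. The function $-g_\kappa$ satisfies \eqref{eq:alt} to the required order, and for finite $k$ it vanishes on $x\geq0$. So it belongs to $\cL_k$. In the case of \eqref{eq:H}, the expectation of $g_\kappa$ is a positive multiple of a value of $H$. Each event in question thus implies that every $g_\kappa$ has at least as large a sum over sample $B$ as over sample $A$.

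Draw i.i.d.\ points $P_1,\ldots,P_{2n}$ from $f$ and independent uniform signs $\sigma_\ell$. Assign $P_\ell$ to $B$ if $\sigma_\ell=1$, and to $A$ otherwise. Conditioning on $\sum\sigma_\ell=0$, which has probability at least $1/(2\sqrt n)$, gives our model. The probability to be bounded is therefore at most
\begin{equation}\label{eq:signs}
2\sqrt n\;\Prob\Big\{\sum_\ell\sigma_\ell\,g_\kappa(P_\ell)\geq0\text{ for all }\kappa\Big\}.
\end{equation}

Let $G_{\kappa\kappa'}=\sum_\ell g_\kappa(P_\ell)g_{\kappa'}(P_\ell)$. The bounds on $\phi$ and $f$ give
\[
\E G_{\kappa\kappa'}\leq Cn\,2^{-\max\{i,i'\}-\max\{j,j'\}},\qquad\E G_{\kappa\kappa}\geq cn\,2^{-i-j}\geq cn^{2/3}.
\]
By Hoeffding's inequality, all $G_{\kappa\kappa'}$ are within $n^{3/5}$ of their means, except with probability at most $2M^2e^{-n^{1/5}}$. Fix points for which this holds. Let $e_\kappa\in\mathbb{R}^{2n}$ be the unit vector in the direction of $(g_\kappa(P_\ell))_\ell$. Then
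\[
0\leq\langle e_\kappa,e_{\kappa'}\rangle\leq C\,2^{-(|i-i'|+|j-j'|)/2}+Cn^{-1/15}.
\]
The Gram matrix has row sums at most $C$, so $\sum_\kappa\langle w,e_\kappa\rangle^2\leq C|w|^2$ for all $w\in\mathbb{R}^{2n}$.

The convex function $\Psi(w)=\sum_\kappa(-\langle w,e_\kappa\rangle)_+$ is therefore $C\sqrt M$-Lipschitz. By symmetry and Khintchine's inequality,
\[
\E\Psi(\sigma)=\tfrac12\sum_\kappa\E|\langle\sigma,e_\kappa\rangle|\geq cM .
\]
The event in \eqref{eq:signs} is $\{\Psi(\sigma)=0\}$, which has conditional probability at most $Ce^{-cM}$ by (R1). Hence \eqref{eq:signs} is at most $2\sqrt n\,(Ce^{-cM}+2M^2e^{-n^{1/5}})$, with constants independent of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
The class $\cS$ contains every continuous non-decreasing function of $z$. Dominance thus implies first-order dominance of the income samples, which has probability $1/(n+1)$ by the ballot theorem. For the lower bound we tilt the two densities, bound the probability of dominance under the tilt, and then remove the tilt.

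\emph{Step 1: income brackets.} Let $D\geq1$ be a constant to be chosen. The constants $c,C,C_0$ below do not depend on $D$, though the threshold for $n$ may. Put $m_j=n2^{-|j|}$, and let $J$ be the largest integer with $m_J\geq D^2$. Let $z_j=2^j/(1+2^j)$ for $|j|\leq J$, with $z_{-J-1}=0$ and $z_{J+1}=1$. The strips
\[
\Omega_j=[-1,a]\times[z_j,z_{j+1}],\qquad-J-1\leq j\leq J,
\]
have heights between $c2^{-|j|}$ and $C2^{-|j|}$. The two end strips have height $h=1/(1+2^J)\leq2D^2/n$. Call the other strips inner.

The oscillation of $v\in\cS$ on $\Omega_j$ is $\omega_j(v)=v(a,z_{j+1})-v(-1,z_j)$. By (S) and then (M),
\begin{equation}\label{eq:half}
v(\tfrac a2,z_{j+1})-v(-\tfrac12,z_j)\geq\frac{v(a,z_{j+1})+v(0,z_{j+1})}2-\frac{v(-1,z_j)+v(0,z_j)}2\geq\frac{\omega_j(v)}2 .
\end{equation}

\emph{Step 2: the tilt.} Obtain $f^+$ from $f$ by moving the mass of the bottom strip up by $h$. Obtain $f^-$ by moving the mass of the top strip down by $h$. For inner $j$, let $U_j^+$ be the uniform density on $\Omega_{j+1}\cap\{x\geq a/2\}$, and let $U_j^-$ be the uniform density on $\Omega_{j-1}\cap\{x\leq-1/2\}$. Put $\rho_j=D\sqrt{m_j}/n$ and $\rho=\sum_{j\text{ inner}}\rho_j$. Then $\rho\leq CD/\sqrt n\leq1/2$ for large $n$. Define the densities
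\[
g_A=(1-\rho)f^++\sum_{j\text{ inner}}\rho_jU_j^+,\qquad g_B=(1-\rho)f^-+\sum_{j\text{ inner}}\rho_jU_j^- .
\]

In each sum the terms have essentially disjoint supports and are bounded by $CD/\sqrt{m_j}\leq C$. Thus $g_A$ vanishes on the bottom strip, $g_B$ vanishes on the top strip, and elsewhere each lies between $c$ and $C$. By (M) and \eqref{eq:half}, every $v\in\cS$ satisfies
\begin{equation}\label{eq:drift}
n\int v\,(g_A-g_B)\geq\frac D2\,\Sigma(v),\qquad\text{where}\quad\Sigma(v)=\sum_{j\text{ inner}}\sqrt{m_j}\,\omega_j(v).
\end{equation}
Since $\rho_j^22^{|j|}=D^2/n$, either density $g\in\{g_A,g_B\}$ also satisfies
\begin{equation}\label{eq:chi}
\int\frac{(g-f)^2}{f}\leq C\Big(\rho^2+h+\sum_{j\text{ inner}}\rho_j^22^{|j|}\Big)\leq\frac{CD^2\log n}{n}.
\end{equation}

\emph{Step 3: sampling error.} We claim that, with probability at least $n^{-C}$, an i.i.d.\ sample $P_1,\ldots,P_n$ from $g$ satisfies
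\begin{equation}\label{eq:error}
\Big|\sum_iv(P_i)-n\int vg\Big|\leq C_0\sum_{j=-J-1}^{J}\sqrt{m_j}\,\omega_j(v)\qquad\text{for all }v\in\cS .
\end{equation}
Take a Poisson process with intensity $ng$, and ignore the strip where $g$ vanishes. The strip counts $N_j$ are independent, with means $\mu_j$ between $cm_j$ and $Cm_j$. Let $\bar v_j$ be the conditional mean of $v$ on $\Omega_j$ under $g$. Impose three requirements in turn.
\begin{itemize}
\item For each $j\neq0$, require $|N_j-\mu_j|\leq2\sqrt{\mu_j}$. Each of these events has probability at least $3/4$.
\item Require $N_0=n-\sum_{j\neq0}N_j$. This value is within $C\sqrt n$ of $\mu_0\geq cn$, so it has conditional probability at least $c/\sqrt n$ by Stirling's formula. Now $N_j\leq Cm_j$ for all $j$.
\item For each $j$, require $|\sum_{P_i\in\Omega_j}(v(P_i)-\bar v_j)|\leq C\sqrt{m_j}\,\omega_j(v)$ for all $v\in\cS$. Given the counts, these events are independent. After $\Omega_j$ is stretched to unit height, its conditional density is at most $C$. By Lemma~\ref{lem:noise} and Markov's inequality, each event has conditional probability at least $1/2$ when its constant is large enough.
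\end{itemize}
All the requirements hold with probability at least $cn^{-1/2}(3/8)^{2J+2}\geq n^{-C}$. They force the total to equal $n$, so conditioning on that total can only raise this probability. The conditioned process is an i.i.d.\ sample from $g$.

Since $\sum_j(N_j-\mu_j)=0$,
\[
\sum_iv(P_i)-n\int vg=\sum_j\sum_{P_i\in\Omega_j}\big(v(P_i)-\bar v_j\big)+\sum_{j\neq0}(N_j-\mu_j)(\bar v_j-\bar v_0).
\]
The third requirement bounds the first sum. Adjacent strips share an edge, so $|\bar v_j-\bar v_0|$ is at most the sum of $\omega_l(v)$ over $l$ between $0$ and $j$ inclusive. The numbers $\sqrt{m_j}$ decay geometrically in $|j|$, so $\omega_l(v)$ receives total weight at most $C\sqrt{m_l}$ in the second sum. This proves \eqref{eq:error}.

\emph{Step 4: dominance.} Draw the two samples independently from $g_A$ and $g_B$, and suppose that both satisfy \eqref{eq:error}. Given $v\in\cS$, define
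\[
\tilde v(x,z)=v\big(x,\min\{\max\{z,h\},1-h\}\big).
\]
Then $\tilde v\in\cS$. Sample $A$ avoids the bottom strip, so $v\geq\tilde v$ on it. Likewise $v\leq\tilde v$ on sample $B$. The oscillation of $\tilde v$ on an end strip is at most its oscillation on the adjacent strip. For $\tilde v$, the right side of \eqref{eq:error} is therefore at most $2C_0\Sigma(\tilde v)$. With \eqref{eq:drift}, the sums over the two samples satisfy
\[
\sum_Av-\sum_Bv\geq\sum_A\tilde v-\sum_B\tilde v\geq\Big(\frac D2-4C_0\Big)\Sigma(\tilde v).
\]

Choose $D=\max\{1,8C_0\}$. Under the tilted law $\mathrm{Q}$ of the pair of samples, dominance then has probability at least $n^{-2C}$. By the Cauchy--Schwarz inequality and \eqref{eq:chi},
\[
n^{-4C}\leq p_n(\cS)\;\E\Big[\Big(\frac{d\mathrm{Q}}{d\Prob}\Big)^2\Big]\leq p_n(\cS)\Big(1+\frac{CD^2\log n}n\Big)^{2n}\leq p_n(\cS)\,n^{2CD^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
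\emph{Sufficiency.} Let $v\in\cI$. By (N) and continuity, $v(0,z)=0$, and so $v_z(0,z)=0$. As $v_z$ is non-negative and non-increasing in $x$, it vanishes for $x\geq0$. On gains, $v$ is therefore a non-decreasing concave function of $x$ that vanishes at $0$. Such a function is a non-negative mixture of the functions $\min\{x,r\}$.

On losses, put $u(y,z)=-v(-y,z)$. Taylor's formula at $z=1$ gives
\[
u(y,z)=u(y,1)+v_z(-y,1)\,\psi_1(z)-\int_0^1t\,v_{zz}(-y,t)\,\psi_t(z)\,dt .
\]
The functions $v_z$ and $v_{zz}$ vanish at $x=0$ together with their first derivatives in $x$. Taylor's formula at $y=0$ then gives
\[
u(y,z)=u(y,1)+\int(y-s)_+\psi_t(z)\,d\mu(s,t),
\]
where
\[
d\mu=v_{xxz}(-s,1)\,ds\,\delta_1(dt)-t\,v_{xxzz}(-s,t)\,ds\,dt
\]
is a finite non-negative measure on $[0,1)\times(0,1]$.

Let $w(y)=u(y,1)-\int\min\{y,s\}\,d\mu$, so that $u=w+\int u_{s,t}\,d\mu$. For $t>0$ we have $u_{s,t}(y,0)=y$. Hence $w$ differs from $u(\cdot,0)$ by a linear function, and it is concave by (S). Also $w(0)=0$ and $w'(1)=v_x(-1,1)\geq0$. So $w$ is a non-negative mixture of the functions $\min\{y,s\}=u_{s,0}$. Altogether, $v$ is a non-negative mixture of the functions $\min\{x_+,r\}$ and $-u_{s,t}$. Integrating \eqref{eq:gain} and \eqref{eq:loss} gives $\E_Av\geq\E_Bv$.

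\emph{Necessity.} Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[\varepsilon,\infty)$. It is within $\varepsilon$ of the positive part. The function $\chi(x+\varepsilon)-\chi(x-r)-\chi(\varepsilon)$ belongs to $\cI$ and tends uniformly to $\min\{x_+,r\}$ as $\varepsilon\to0$. This gives \eqref{eq:gain}.

Next let $q(z)=1-\chi(1-z/t)$ if $t>0$, and $q=1$ if $t=0$. The function $q$ is non-decreasing and concave, with values in $[0,1]$. Put
\[
v(x,z)=x-\chi(x)+\chi(-x-s)\,q(z).
\]
For $x\geq0$ we have $v_x=1-\chi'(x)\geq0$ and $v_{xx}\leq0$. For $x=-y<0$ we have
\[
v_x=1-\chi'(y-s)q(z)\geq1-\chi'(y),\qquad v_{xx}=\chi''(y-s)q(z)\geq0 .
\]
Since $v(0,z)=0$ and $v_z\geq0$, properties (N), (M), (L) and (S) hold. The five derivatives in (C) are $\chi q''$, $-\chi'q'$, $\chi''q'$, $-\chi'q''$ and $\chi''q''$, which have the required signs. So $v\in\cI\cap\cL$. As $\varepsilon\to0$, it tends uniformly to $-y+(y-s)_+(1-\psi_t(z))=-u_{s,t}$. This gives \eqref{eq:loss} and the last assertion.
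\end{proof}

The remaining proofs use the functions
\[
\alpha_t=y\,\psi_t(z),\qquad\beta_{s,t}=\min\{y/s,1\}\,(1-\psi_t(z)),\qquad\gamma_r=\min\{x_+/r,1\},
\]
where $s\in(0,1]$, $t\in[0,1]$ and $r\in(0,a]$. They satisfy
\begin{equation}\label{eq:split}
u_{0,t}=\alpha_t,\qquad u_{s,t}=\alpha_t+s\beta_{s,t},\qquad\min\{x_+,r\}=r\gamma_r .
\end{equation}
Each $\beta_{s,t}$ and $\gamma_r$ is a product of a monotone $[0,1]$-valued function of $x$ and one of $z$. It is therefore an average of indicators of rectangles. Moreover, $\beta_{s,t}\geq1/4$ on $R_B=[-1,-\frac12]\times[\frac12,1]$, and $\gamma_r\geq1/2$ on $R_A=[\frac a2,a]\times[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Since $p_n(\cI)\leq p_n(\cI\cap\cL)$, we bound the second quantity above and the first below.

Let $\Pi_A$ and $\Pi_B$ be independent homogeneous Poisson processes on $\Omega$, each with expected total $\nu$. Write $\Pi g$ for the sum of $g$ over the points of $\Pi$. For $0\leq r\leq\nu$, put
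\[
T(r)=(\Pi_B-\Pi_A)\big(y\,1\{z\leq r/\nu\}\big).
\]
This is a compound Poisson process with rate $2/(1+a)$ and jumps uniform on $[-1,1]$. It satisfies
\[
(\Pi_B-\Pi_A)\alpha_t=\frac1{\nu t}\int_0^{\nu t}T(r)\,dr .
\]
Let $E_\eta$ be the event that this quantity is non-negative for all $t\in(0,\eta]$. The event depends only on the points with $z\leq\eta$. For each fixed $\eta\in(0,1]$,
\begin{equation}\label{eq:persist}
\Prob(E_\eta)=\nu^{-1/4+o(1)}.
\end{equation}
The upper bound in \eqref{eq:persist} follows from (R5). For the lower bound, there is a fixed positive probability that $T\geq0$ on $[0,1]$ and $\int_0^1T\geq1$. Then apply (R5) to the independent process $T(1+\cdot)-T(1)$.

\emph{Upper bound.} By Theorem~\ref{thm:exact} with $s=0$, dominance for $\cI\cap\cL$ requires the samples to satisfy the inequalities that define $E_{1/2}$. The number of points of a sample with $z\leq1/2$ is binomial with parameters $n$ and $1/2$. Its probability at $l$, divided by the Poisson$(n/2)$ probability at $l$, equals
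\[
\frac{\Prob\{\mathrm{Poisson}(n/2)=n-l\}}{\Prob\{\mathrm{Poisson}(n)=n\}}\leq C .
\]
Given the counts, the points have the same law in both models. So \eqref{eq:persist} with $\nu=n$ gives $p_n(\cI\cap\cL)\leq n^{-1/4+o(1)}$.

\emph{Lower bound.} Fix $\delta\in(0,1)$, and set $b=\delta\sqrt{n\log n}$ and $\nu=n-9b$. Let $O_-$ be the event that, for one of the two processes, the count in some rectangle within $\{z\leq\eta\}$ differs from its mean by more than $b/2$. Define $O_+$ in the same way for $\{z>\eta\}$. By (R4),
\[
\Prob(O_-)\leq Cn^{-c\delta^2/\eta},\qquad\Prob(O_+)\leq Cn^{-c\delta^2}.
\]
Fix $\eta$ so small that the first bound is at most $C/n$. We have $E_1\subset E_\eta$, and $E_\eta$ is independent of $O_+$. By \eqref{eq:persist}, the event $G=E_1\setminus(O_-\cup O_+)$ satisfies
\[
\Prob(G)\geq\Prob(E_1)-\Prob(E_\eta)\Prob(O_+)-C/n=n^{-1/4+o(1)}.
\]

On $G$, every rectangle count is within $b$ of its mean. In particular, each process has at most $n-8b$ points, and the two sums of any $\beta_{s,t}$ or $\gamma_r$ differ by at most $2b$. Whenever a process has at most $n$ points, complete it to exactly $n$ by adding independent uniform points, from $R_A$ for $\Pi_A$ and from $R_B$ for $\Pi_B$.

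On $G$, the points added to $B$ raise the sum of each $\beta_{s,t}$ by at least $2b$. They do not lower the sum of any $\alpha_t$, and they contribute nothing to $\gamma_r$. The points added to $A$ raise the sum of each $\gamma_r$ by at least $4b$, and they contribute nothing to $\alpha_t$ or $\beta_{s,t}$. By \eqref{eq:split} and Theorem~\ref{thm:exact}, the completed $A$ dominates the completed $B$ for $\cI$.

It remains to compare the completed processes with uniform samples. Let $\pi$ be the uniform probability of $\Omega\setminus R_B$, and let $l$ be the number of points of $B$ in that set. Given $l$, the completed process and a uniform sample have the same law as unordered sets. On $G$ we have $|l-n\pi|\leq11b$. For such $l$, Stirling's formula bounds the likelihood ratio by
\[
\frac{\Prob\{\mathrm{Poisson}(\nu\pi)=l\}}{\Prob\{\mathrm{Binomial}(n,\pi)=l\}}\leq Ce^{Cb^2/n}=Cn^{C\delta^2}.
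\]
The same holds independently for $A$. Hence $p_n(\cI)\geq cn^{-2C\delta^2}\Prob(G)$, where $C$ does not depend on $\delta$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:different}]
\emph{Part 1.} Let $m=\lfloor\log_2n\rfloor$. For $1\leq i\leq m$, the rectangle
\[
R_i=\{(x,z)\in\Omega:x+1<2^{-i},\ z<2^i/n\}
\]
has area $1/n$. With $\phi$ as in \eqref{eq:phi}, the function $-\phi(K2^i(x+1))\,\phi(Kn2^{-i}z)$ is negative on $R_i$ and zero elsewhere. If $R_i$ contains a point of $A$ and none of $B$, this function refutes dominance for $\cL_k$ and $\cL$ when $K=k+1$. It refutes \eqref{eq:H} when $K=1$.

Let $I_i$ indicate that $R_i$ contains no point of $B$. Then $\E I_i\geq(1-\Lambda/n)^n\geq c$ for large $n$. Since $t\mapsto t^n$ is increasing and $n$-Lipschitz on $[0,1]$,
\[
\mathrm{Cov}(I_i,I_j)\leq n\int_{R_i\cap R_j}f_B\leq\Lambda\,2^{-|i-j|}.
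\]
By Chebyshev's inequality, $\sum_iI_i\geq cm$ with probability at least $1-C/m$. The right halves of the $R_i$ are disjoint, so on this event the rectangles with $I_i=1$ cover an area of at least $cm/n$. Sample $A$ avoids them all with probability at most $e^{-cm}$, which tends to zero.

\emph{Part 2.} Fix a small $\varepsilon>0$ and then a large $M$. Condition on the event that no point of $A$ has $z<M/n$. Its probability is bounded below by a positive constant depending on $M$. Under this conditioning the points of $A$ remain i.i.d. Their density is at most $(1+o(1))f_A$ and converges to $f_A$ in $L_1$.

The functions $\beta_{s,t}$ and $\gamma_r$ have means at least $c$ under $f_A$ and $f_B$. By (R4), with probability tending to one, all their sample means are within a factor $1\pm\varepsilon$ of those means.

For $B$, the function $\mu(t)=n\E_B\alpha_t$ is continuous and increasing, and $\mu(t)\geq cnt$. The sum of $\alpha_t$ over the sample is non-decreasing in $t$ and has variance at most $\mu(t)$. Take a grid that starts at $t=M/n$, along which $\mu$ grows by successive factors $1+\varepsilon$, and add the point $t=1$. Chebyshev's inequality on this grid and monotonicity between its points give
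\[
\sum_B\alpha_t\geq(1-4\varepsilon)\,n\E_B\alpha_t\qquad\text{for all }t\in[M/n,1],
\]
except with probability at most $C/(\varepsilon^3M)$. For $A$, the conditional mean and variance of the sum are at most $(1+o(1))\,n\E_A\alpha_t$. The same argument gives $\sum_A\alpha_t\leq(1+4\varepsilon)\,n\E_A\alpha_t$ on that range, with the same bound on the exceptional probability.

Choose $\varepsilon$ so that $(1+4\varepsilon)/(1-4\varepsilon)\leq1+\theta$. Then choose $M$ so that all these estimates hold with conditional probability at least $1/2$ for large $n$. By \eqref{eq:split}, the samples then satisfy \eqref{eq:gain}, and they satisfy \eqref{eq:loss} for $t=0$ and for $t\geq M/n$. For $0<t<M/n$ we have $u_{s,t}\geq u_{s,0}$, with equality at every point of $A$. These cases therefore follow from the case $t=0$, and Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\begin{thebibliography}{99}

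\bibitem[Atkinson and Bourguignon(1982)]{AB}
Atkinson, A.~B. and F.~Bourguignon (1982). The comparison of multi-dimensioned distributions of economic status. \emph{Review of Economic Studies} 49, 183--201.

\bibitem[Aurzada and Dereich(2013)]{AD}
Aurzada, F. and S.~Dereich (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49, 236--251.

\bibitem[Baucells and Heukamp(2006)]{BH}
Baucells, M. and F.~H. Heukamp (2006). Stochastic dominance and cumulative prospect theory. \emph{Management Science} 52, 1409--1423.

\bibitem[Bronshtein(1976)]{Bron}
Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17, 393--398.

\bibitem[Christo and Michelen(2026)]{CM}
Christo, N. and M.~Michelen (2026). Comparability of random permutations in the strong Bruhat order. arXiv:2602.16625.

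\bibitem[Davidson and Duclos(2013)]{DD}
Davidson, R. and J.-Y. Duclos (2013). Testing for restricted stochastic dominance. \emph{Econometric Reviews} 32, 84--125.

\bibitem[Firpo et~al.(2020)]{Firpo}
Firpo, S., A.~F. Galvao, M.~Kobus, T.~Parker and P.~Rosa-Dias (2020). Loss aversion and the welfare ranking of policy interventions. arXiv:2004.08468.

\bibitem[Hammett and Pittel(2008)]{HP}
Hammett, A. and B.~Pittel (2008). How often are two permutations comparable? \emph{Transactions of the American Mathematical Society} 360, 4541--4568.

\bibitem[Kahneman and Tversky(1979)]{KT}
Kahneman, D. and A.~Tversky (1979). Prospect theory: An analysis of decision under risk. \emph{Econometrica} 47, 263--291.

\bibitem[Kiefer and Wolfowitz(1958)]{KW}
Kiefer, J. and J.~Wolfowitz (1958). On the deviations of the empiric distribution function of vector chance variables. \emph{Transactions of the American Mathematical Society} 87, 173--186.

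\bibitem[Kobus, Kurek and Parker(2025)]{KKP}
Kobus, M., R.~Kurek and T.~Parker (2025). Ranking policies under loss aversion and inequality aversion. arXiv:2510.09590.

\bibitem[Levy and Wiener(1998)]{LW}
Levy, H. and Z.~Wiener (1998). Stochastic dominance and prospect dominance with subjective weighting functions. \emph{Journal of Risk and Uncertainty} 16, 147--163.

\bibitem[Li and Shao(2004)]{LS}
Li, W.~V. and Q.-M. Shao (2004). Lower tail probabilities for Gaussian processes. \emph{Annals of Probability} 32, 216--242.

\bibitem[Sinai(1992)]{Sinai}
Sinai, Ya.~G. (1992). Distribution of some functionals of the integral of a random walk. \emph{Theoretical and Mathematical Physics} 90, 219--241.

\bibitem[Tao(2012)]{Tao}
Tao, T. (2012). \emph{Topics in Random Matrix Theory}. American Mathematical Society.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

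\end{thebibliography}
\end{document}
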